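# Exact Sensitivity of Cross-Moment Microaggregation of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-moment microaggregation summarizes each cluster of a numerical data set by its mean and several central cross moments, which are then perturbed to attain differential privacy. Parra-Arnau, Domingo-Ferrer and Soria-Comas analyzed the sensitivity of this summary up to coskewness. We determine it for moments of every order, assuming bounded attributes and the replacement of one record in a cluster of fixed membership. If the cluster has $k\geqslant r+1$ records, the sensitivity of an unbiased central cross moment of order $r$ is exactly the product of the ranges of its $r$ attributes, divided by $k$. The condition on $k$ is best possible for every $r\geqslant3$: the formula is false for $k=r$, and no unbiased estimator exists for $k<r$. Under the same condition, we obtain the exact joint sensitivity of all moments up to order $r$ in every L$p$-norm. We also determine the L1-sensitivity of the eigenvalues of their matrix slices within a factor of 4, whatever the order and the number of attributes. The proofs rest on an inequality for permanents of binary matrices.

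**Index Terms:** Microaggregation, Differential privacy, Central moments, Permanents.

## 1 Introduction

Publishing microdata requires a balance between protecting individuals and preserving statistical information. Under differential privacy (DP) [7], the usual way to strike it is to add noise in proportion to the sensitivity of the published statistics. An overestimate of this sensitivity wastes utility, and an underestimate breaks the privacy guarantee.

Microaggregation lowers sensitivity by replacing groups of records with their means [14]. Because means discard the variability within each group, Parra-Arnau, Domingo-Ferrer and Soria-Comas [13] proposed $m$-microaggregation, which also reports the central cross moments of orders $2,\dots,m+1$. Their definition allows any $m$, but their main result [13, Theorem 11] covers only $m=1,2$. It rests on the values $\Lambda_i\Lambda_j/k$ and $\Lambda_i\Lambda_j\Lambda_l/k$ for the sensitivities of covariance and coskewness, where $k$ is the cluster size and $\Lambda_i$ is the range of attribute $i$.

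For raw moments this pattern obviously continues to all orders. For central moments it is not obvious, since a changed record moves the mean and thereby alters the contribution of every other record. A direct estimate at order $r$ loses a factor $2(r+1)$. We show that nothing is lost once the cluster size exceeds the order.

### 1.1 Contribution and Plan of this Paper

Our results concern bounded attributes and the replacement of one record within a given cluster.

- For every $r\geqslant2$ and $k\geqslant r+1$, the unbiased central cross moment of attributes $I_1,\dots,I_r$ has sensitivity exactly $\Lambda_{I_1}\cdots\Lambda_{I_r}/k$ (Proposition 9). This gives the exact sensitivity of $m$-microaggregation for all $m$ and $k\geqslant m+2$ (Theorem 13).
- The threshold on $k$ is sharp for every $r\geqslant3$ (Proposition 10). In particular, the coskewness formula of [13] must exclude $k=3$.
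- Population central moments of all orders are Lipschitz in total variation, and we find the best constant (Corollary 11).
- For $k\geqslant r+1$, the factor $\sqrt d$ in the eigenvalue bounds of [13], where $d$ is the number of attributes, can be replaced by $\min\{4,\sqrt d\}$. The resulting bound holds at every order and is tight within that factor (Proposition 12). We do not treat eigenvectors.

Section 2 gives notation and background, and Section 3 discusses related work. Section 4 contains the sensitivity analysis. Section 5 concludes.

## 2 Notation and Background

Attribute $j$ takes values in $[0,\Lambda_j]$, with $\Lambda_j>0$, and $\Lambda=(\Lambda_1,\dots,\Lambda_d)$ is a column vector. For a tuple $I=(I_1,\dots,I_r)$ of attributes, repetitions allowed, we put $\Lambda_I=\prod_a\Lambda_{I_a}$. The Frobenius and nuclear norms of a matrix are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$.

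### 2.1 Microaggregation and Differential Privacy

Microaggregation [4] partitions a data set into clusters and publishes a summary of each. As in [13, §4.2], we study one cluster $\mathcal C$ of $k$ records. Two clusters are *neighbors* if one arises from the other by replacing a record.

**Definition 1 (Sensitivity).** For $1\leqslant p\leqslant\infty$, the L$p$-sensitivity of a query $f$ is $\mathrm{GS}_p(f)=\sup\|f(\mathcal C')-f(\mathcal C)\|_p$, the supremum being over neighbors. We write $\mathrm{GS}=\mathrm{GS}_1$.

Adding independent Laplace noise of scale $\mathrm{GS}(f)/\epsilon$ to each component of $f$ gives $\epsilon$-DP [7].

### 2.2 Statistical Quantities

For $r\geqslant2$, the central cross moment of a random record $X$ with distribution $F$ is
$$\mu_I(F)=\mathrm E\prod_{a=1}^r(X_{I_a}-\mathrm EX_{I_a}).$$
For $k\geqslant r$ it has a unique symmetric estimator $h_I$ that is unbiased under i.i.d. sampling from every $F$ [9], [10]. For $r=2,3$ these are the covariance and coskewness estimators of [13]. For $r=1$, we let $h_I$ denote the sample mean of attribute $I_1$.

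When $r\geqslant2$ and $k\geqslant r+1$, the estimator is the U-statistic [11]
$$h_I(\mathcal C)=\frac{(k-r-1)!}{k!}\sum_{i_0,\dots,i_r\text{ distinct}}\ \prod_{a=1}^r\bigl(x_{i_0I_a}-x_{i_aI_a}\bigr).\tag{1}$$
Indeed, the right-hand side is symmetric, and conditioning on record $i_0$ shows that each product has expectation $\mu_I$.

### 2.3 Permanents

Let $\beta_c=(c!)^{1/c}$, an increasing sequence. Brégman's inequality [3] states that a binary $n\times n$ matrix with positive column sums $c_1,\dots,c_n$ has permanent at most $\prod_a\beta_{c_a}$. By the inequality of arithmetic and geometric means,
$$\prod_{a=1}^n\beta_{c_a}\leqslant\frac1n\sum_{a=1}^n\beta_{c_a}^n.\tag{2}$$

For $c\geqslant2$, put $\theta_c=\beta_{c-1}/c=(\beta_{c-1}/\beta_c)^c$. This sequence decreases, because $1/\theta_c$ is the geometric mean of the increasing numbers $(1+1/j)^j$, $1\leqslant j<c$. We shall use $\theta_2=1/2$, $\theta_5<0.443$, $\theta_6<0.435$ and $\theta_7<3/7$.

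## 3 State of the Art

### 3.1 Sensitivity of Moments

The closest work is [13], which treats orders two and three by a direct analysis of the corresponding optimization problems. We know of no earlier determination of the sensitivity of unbiased central cross moments of general order.

Much subsequent work concerns raw moments, which are averages of fixed functions of the records. Kulkarni et al. [12] analyze the sensitivity of vectors of monomials of any degree. D'Orsi, Novikov and McKelvie [6] find the optimal pure-DP error, up to constants, for the non-centered covariance matrix, and prove lower bounds for raw moment tensors. For neighbors defined by adding or removing a record, Takakura et al. [16] perturb sums of Bernstein polynomials and recover moments afterwards. In the same model, Takakura [15] gives asymptotically instance-optimal mechanisms for the mean, variance and covariance. Outside privacy, sharp bounds on the size of absolute central moments of a bounded variable appear in [8].

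### 3.2 Sensitivity of Eigenvalues

The eigenvalue bounds of [13] pass through the Frobenius norm and lose a factor $\sqrt d$. For the non-centered covariance matrix, a dimension-free L1 bound is due to Amin et al. [1], and the L2-sensitivity is analyzed in [5]. The idea that the dimension can be removed at order two is therefore not ours. Our contribution is a bound for central moments whose constant is also independent of the order.

## 4 Sensitivity of Cross-Moment Microaggregation of Every Order

### 4.1 Reduction to a Counting Problem

A *configuration* of order $r$ consists of a binary $r\times r$ matrix $B$, with rows $x_1,\dots,x_r$, and two vectors $y,z\in\{0,1\}^r$. The rows represent the unchanged records, and $y$ is replaced by $z$.

A *placement* is a bijection $\sigma$ from columns to rows. We say that it places row $\sigma(a)$ in column $a$. Define the sets of placements
$$E(u)=\{\sigma:\ x_{\sigma(b)b}\neq u_b\text{ for all }b\},\qquad u\in\{0,1\}^r,$$
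$$E_{ia}=\{\sigma:\ \sigma(a)=i,\ x_{\sigma(b)b}\neq x_{ib}\text{ for all }b\neq a\},\qquad E_i=\bigcup_aE_{ia}.$$
Let $P(u)=|E(u)|$, $P_{ia}=|E_{ia}|$ and $\eta=z-y$, and set
$$\Delta_i=\sum_a\eta_a(1-2x_{ia})P_{ia},\qquad S=P(y)+P(z)+\sum_i|\Delta_i|.$$
The sets $E(y)$ and $E(z)$ are disjoint when $y\neq z$. The value of $S$ is invariant under the following *symmetries*: permuting rows or columns, exchanging $y$ and $z$, and complementing a column together with the corresponding entries of $y$ and $z$.

**Lemma 2.** Let $r\geqslant2$ and $I=(1,\dots,r)$. Let $\mathcal C$ and $\mathcal C'$ consist of the rows of $B$ together with $y$ and $z$, respectively. With $\chi(u)=\prod_a(2u_a-1)$,
$$(r+1)!\,\bigl(h_I(\mathcal C')-h_I(\mathcal C)\bigr)=\chi(z)P(z)-\chi(y)P(y)+\sum_i\chi(x_i)\Delta_i.\tag{3}$$

*Proof:* A product in (1) equals $\chi(x_{i_0})$ if none of its factors vanishes. In $\mathcal C'$, the terms in which record $i_0$ is $z$ sum to $\chi(z)P(z)$. Those in which it is $x_i$ sum to $\chi(x_i)\sum_a|z_a-x_{ia}|P_{ia}$, where $a$ is the position of $z$ among $i_1,\dots,i_r$. Use $|z_a-x_{ia}|=x_{ia}+z_a(1-2x_{ia})$ and subtract the same expressions for $y$. ■

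Our goal is to prove $S\leqslant r!$ for $r\geqslant4$ and $y\neq z$.

### 4.2 Auxiliary Counts

A nonconstant column splits the rows into two sides. We call this unordered partition its *cut* and name it by listing one side. Thus $12$ separates rows 1 and 2 from the others. A column *isolates* a row if that row alone forms a side.

Let $M$ be a binary $(q+1)\times q$ matrix. For each row $i$, let $N_i(M)$ count the bijections from the columns to the other rows that assign to every column a row on the side opposite to $i$. These counts depend only on the cuts. Put $W(M)=\sum_iN_i(M)$.

If $B_{-a}$ is $B$ without column $a$, then $P_{ia}=N_i(B_{-a})$. Hence
$$\sum_i|\Delta_i|\leqslant\sum_i|E_i|=\sum_aW(B_{-a}).\tag{4}$$

Tables 1 and 2 list small cases without constant columns, up to permutations. The cases in Table 2 are the 17 loopless multigraphs with five vertices and four edges. Each entry counts systems of distinct representatives of at most four sets. For example, for the cuts $12,12,13,14$, the number $N_2$ refers to the sets $\{3,4,5\},\{3,4,5\},\{1,3\},\{1,4\}$ and equals 4. We call the case $12,13,14,15$ a *star*, with center 1.

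**TABLE 1:** $q=3$, no row isolated by two columns.

| Cuts | $N_1,\dots,N_4$ | $W$ |
|---|---|---|
| (12, 12, 12) | 0, 0, 0, 0 | 0 |
| (12, 12, 13) or (12, 13, 14) | 2, 2, 2, 2 | 8 |
| (1, 12, 12) or (1, 2, 12) | 2, 2, 0, 0 | 4 |
| (1, 12, 13) | 3, 1, 1, 1 | 6 |
| (1, 2, 13) or (1, 2, 3) | 1, 1, 1, 1 | 4 |

**TABLE 2:** $q=4$, no row isolated.

| Cuts | $N_1,\dots,N_5$ | $W$ | Cuts | $N_1,\dots,N_5$ | $W$ |
|---|---|---|---|---|---|
| 12, 12, 12, 12 | 0, 0, 0, 0, 0 | 0 | 12, 12, 13, 45 | 4, 4, 4, 0, 0 | 12 |
| 12, 12, 12, 13 | 6, 6, 0, 0, 0 | 12 | 12, 12, 34, 35 | 0, 0, 2, 2, 2 | 6 |
| 12, 12, 12, 34 | 0, 0, 0, 0, 0 | 0 | 12, 13, 14, 15 | 9, 3, 3, 3, 3 | 21 |
| 12, 12, 13, 13 | 8, 4, 4, 0, 0 | 16 | 12, 23, 34, 45 | 3, 3, 5, 3, 3 | 17 |
| 12, 12, 34, 34 | 0, 0, 0, 0, 4 | 4 | 12, 13, 14, 45 | 5, 3, 3, 3, 3 | 17 |
| 12, 12, 13, 23 | 6, 6, 4, 0, 0 | 16 | 12, 23, 34, 14 | 4, 4, 4, 4, 2 | 18 |
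| 12, 12, 13, 14 | 8, 4, 2, 2, 2 | 18 | 12, 13, 23, 14 | 6, 4, 4, 2, 2 | 18 |
| 12, 12, 23, 34 | 4, 4, 2, 2, 2 | 14 | 12, 13, 23, 45 | 4, 4, 4, 0, 0 | 12 |
| 12, 12, 13, 24 | 6, 6, 2, 2, 2 | 18 | | | |

**Lemma 3.** Let $M$ be a binary $(q+1)\times q$ matrix.

(i) $W(M)\leqslant(q+1)!/2$ for $q\geqslant2$, and $W(M)\leqslant(q+1)!/5$ for $q\geqslant4$.

(ii) If $q=4$, no row is isolated by two columns and $M$ is not a star, then $W(M)\leqslant19$.

*Proof:* A constant column gives $W=0$. If two columns isolate row $l$, then $W=N_l\leqslant q!$. In the only other case with $q=2$, all three counts equal 1. Thus $W\leqslant3$ for $q=2$, and Table 1 gives $W\leqslant8$ for $q=3$.

Let $q=4$, with no constant column, and suppose that exactly one column isolates row $l$. Then $N_l$ is the permanent of a $4\times4$ binary matrix with a zero in each of three columns. With just these three zeros, the permanent is 11, 10 or 6, according as they occupy three rows, two or one. So $N_l\leqslant11$. In every other count, row $l$ must be assigned to the isolating column, so these counts sum to at most 8 by the case $q=3$. Together with Table 2, this proves (ii) and shows that $W\leqslant24$ whenever $q=4$.

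Finally, fix a column and classify the bijections by the row assigned to it. This bounds $W(M)$ by a sum of $q+1$ values of $W$ for $q\times(q-1)$ matrices. Claim (i) follows by induction. ■

**Lemma 4 (Constant column).** If $r\geqslant3$, $y\neq z$ and $B$ has a constant column, then $S\leqslant r!$.

*Proof:* Assume that column $a$ is zero, so that $P_{ib}=0$ for $b\neq a$. If $y_a=z_a$, all $\Delta_i$ vanish and the claim follows. Otherwise take $y_a=0$ and $z_a=1$. Then $S=P(z)+\sum_iP_{ia}$, and the sets $E_{ia}$ are pairwise disjoint. If none meets $E(z)$, we are done.

If $E_{ia}$ meets $E(z)$, then $x_i$ agrees with $z$ outside column $a$. Every placement in $E(z)$ must therefore put row $i$ in column $a$. By Lemma 3,
$$S\leqslant(r-1)!+W(B_{-a})\leqslant(r-1)!+r!/2\leqslant r!.\qquad■$$

**Lemma 5 (Order three).** If $r=3$ and $y\neq z$, then $S\leqslant6$ unless, up to symmetries,
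$$x_1=110,\quad x_2=001,\quad x_3=000,\quad y=001,\quad z\in\{110,111\}.\tag{5}$$
In case (5), $S=8$, $|\Delta_1|\geqslant2$ and $\Delta_2=\Delta_3=2$.

*Proof:* By Lemma 4 and symmetry, we may assume that every column contains a single 1. Write $|u|$ for the number of ones in $u$. There are three matrices.

*Rows $111,000,000$.* Here $P(u)=2$ if $|u|=2$, and $P(u)=0$ otherwise. Also $\sum_i|\Delta_i|=2\bigl||z|-|y|\bigr|$. Hence $S\leqslant6$.

*Rows $100,010,001$.* Here $P(u)=1,0,1,2$ for $|u|=0,1,2,3$, and $\Delta_i=\eta_1+\eta_2+\eta_3-2\eta_i$. The pair $\bigl(\sum_i|\Delta_i|,\,P(y)+P(z)\bigr)$ is at most $(3,3)$ if $y$ and $z$ differ in one entry, and at most $(4,2)$ if they differ in two. It equals $(3,3)$ or $(5,1)$ if they differ in three.

*Rows $110,001,000$.* Here $P(111)=2$, $P(u)=1$ if $u_1+u_2=1$, and $P(u)=0$ otherwise. With $t=\eta_1+\eta_2$, which we may take nonnegative, $(\Delta_1,\Delta_2,\Delta_3)=(2\eta_3-t,t,t)$.

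- If $t=0$, or if $t=1$ and $\eta_3\geqslant0$, then $S\leqslant3+3$.
- If $t=1$ and $\eta_3=-1$, then $S=5+1$.
- If $t=2$, then $P(y)=0$, $P(z)=2z_3$ and $S=6+2y_3$. The choice $y_3=1$ is (5). ■

Call a configuration *reduced* if $y=\mathbf 0$, $z=\mathbf 1$ and no column is constant. Then $\Delta_i=\sum_a(1-2x_{ia})P_{ia}$. Complementing all of $B$ preserves $S$ and keeps the configuration reduced.

**Lemma 6 (Overlaps).** Consider a reduced configuration with $r\geqslant3$.

(i) If $E_i$ meets $E_j$ and $i\neq j$, then $x_i$ and $x_j$ differ in exactly two columns, and $|E_i|,|E_j|\leqslant2(r-1)!$.

(ii) If $R$ is a set of rows whose sets $E_i$ are pairwise disjoint, then
$$P(y)+P(z)+\sum_{i\in R}|\Delta_i|\leqslant\Bigl|E(y)\cup E(z)\cup\bigcup_{i\in R}E_i\Bigr|.$$

*Proof:* A placement in $E_{ia}\cap E_{jb}$ has $a\neq b$ and shows that the two rows differ exactly in columns $a$ and $b$. Every placement in $E_i$ must put row $j$ in one of these columns, and vice versa. This proves (i).

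For (ii), suppose that $E(z)$ meets $E_{ia}$ with $i\in R$. Then the only zero of $x_i$ is in column $a$, and $E(z)=E_{ia}$. Choose a row $j$ with $x_{ja}=1$. Exchanging the positions of rows $i$ and $j$ maps $E_{ia}$ injectively into $E_i\setminus E_{ia}$. It follows that $|\Delta_i|=|E_i|-2P_{ia}$, and so $P(z)+|\Delta_i|\leqslant|E_i|$.

The same argument applies to $y$, with a row containing a single 1. Since $r\geqslant3$, that is a different row. Thus each of $E(y)$ and $E(z)$ is either disjoint from all the other sets or accounted for by its own row. For the remaining rows use $|\Delta_i|\leqslant|E_i|$. ■

### 4.3 The Permanent Inequality

**Lemma 7.** A reduced configuration of order $r\geqslant6$ in which no column isolates a row satisfies $S\leqslant r!$.

*Proof:* Let $m_a$ be the number of ones in column $a$, and let $c_{ia}$ be the number of rows that differ from row $i$ there. Then $P(y)$, $P(z)$ and $|E_i|$ are permanents of binary matrices with column sums $m_a$, $r-m_a$ and $c_{ia}+1$, respectively.

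Put $g_c=\beta_c^r/r!$. We have $g_r=1$ and $g_{c-1}/g_c=\theta_c^{r/c}\leqslant1/2$ for $2\leqslant c\leqslant r$. Hence (2) gives
$$\frac{P(y)+P(z)}{r!}\leqslant\max_{2\leqslant s\leqslant r-2}\bigl(2^{-s}+2^{s-r}\bigr)\leqslant\frac5{16}.$$

*Repeated cuts.* Suppose that a cut with a two-element side, say $12$, occurs at least four times. Then $E_i$ is empty for $i\geqslant3$, because four columns would have to be filled from rows $1,2,i$. By Lemma 6, $S\leqslant r!$ if $E_1$ and $E_2$ are disjoint, and otherwise $S/r!\leqslant4/r+5/16<1$.

Suppose next that $r=6$ and a cut with three-element sides occurs at least four times. A placement in $E_i$ must put the other two rows on the side of $i$ in the at most two remaining columns. So $|E_i|\leqslant48$ and $S/720\leqslant2/5+5/16<1$.

Exclude these cases, order the columns so that equal cuts are consecutive, and let $a'=a+3$ modulo $r$. Columns $a$ and $a'$ never share a cut with a two-element side, and for $r=6$ they never share any cut. We shall use the following variant of (2), valid for any column sums $c_a$:
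$$\prod_a\beta_{c_a}=\prod_a\sqrt{\beta_{c_a}\beta_{c_{a'}}}\leqslant\frac{r!}{r}\sum_a\sqrt{g_{c_a}g_{c_{a'}}}.\tag{6}$$

*The case $r\geqslant7$.* Let $v_a\in\mathbb R^{r+2}$ have entries $\sqrt{g_{m_a}}$, $\sqrt{g_{r-m_a}}$ and $\sqrt{g_{c_{ia}+1}}$ for $1\leqslant i\leqslant r$. By (6), it suffices to prove $v_a^{\mathrm T}v_{a'}\leqslant1$. If the smaller side of column $a$ has $s$ rows, then $\|v_a\|_2^2$ equals
$$\Gamma_s=\bigl(g_{r-s}+s\,g_{r-s+1}\bigr)+\bigl(g_s+(r-s)g_{s+1}\bigr).$$

Now $g_{c-1}/g_c\leqslant3/7$. This follows from $\theta_7<3/7$ for $c\geqslant7$, from $0.435^{7/6}<3/7$ for $c=6$, and from $2^{-7/5}<3/7$ for $c\leqslant5$. The two brackets are therefore at most $\phi(s)$ and $\phi(r-s)$, where
$$\phi(s)=(3/7)^s+s(3/7)^{s-1}$$
decreases on the integers $s\geqslant2$.

For $s=2,3$, the second bracket decreases with $r$, since passing to $r+1$ multiplies it by at most $\frac54\beta_4/8<1$. At $r=7$ it is below $0.068$ and $0.22$, respectively. Consequently,
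$$\Gamma_2<1.11,\qquad\Gamma_3<0.85,\qquad\Gamma_s\leqslant2\phi(4)<0.70\quad(4\leqslant s\leqslant r/2).$$
Unless both columns have $s=2$, we get $v_a^{\mathrm T}v_{a'}\leqslant(1.11+0.85)/2<1$.

If both have $s=2$, at least two rows lie in exactly one of the two small sides. Using $g_3\leqslant\beta_3^7/7!<0.013$,
$$v_a^{\mathrm T}v_{a'}\leqslant\Gamma_2-\bigl(\sqrt{g_{r-1}}-\sqrt{g_3}\bigr)^2\leqslant g_{r-2}+g_{r-1}+2\sqrt{g_{r-1}g_3}+0.068<0.84.$$

*The case $r=6$.* For each $i$ there is $\tau_i\in\{0,1\}$ with $|\Delta_i|\leqslant\sum_{a:\,x_{ia}=\tau_i}P_{ia}$. The right-hand side is a permanent whose column sums are $c_{ia}+1$ where $x_{ia}=\tau_i$, and $c_{ia}$ elsewhere.

Write $b_c=\beta_c^3$, $s=m_a$ and $t=m_{a'}$, and let $n$ be the number of rows with a 1 in both columns. By (6), $S$ is at most the average over $a$ of
$$\begin{aligned}V={}&b_sb_t+b_{6-s}b_{6-t}+n\,b_{7-s}b_{7-t}+(6-s-t+n)\,b_{s+1}b_{t+1}\\&+(s-n)\max\{b_{7-s}b_t,\ b_{6-s}b_{t+1}\}+(t-n)\max\{b_sb_{7-t},\ b_{s+1}b_{6-t}\}.\end{aligned}$$
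Up to exchanging the two columns or complementing both, the possibilities with distinct cuts are as follows. The values use $b_2\approx2.8284$, $b_3=6$, $b_4\approx10.8432$ and $b_5\approx17.6811$.

| $s,t,n$ | 2,2,0 | 2,2,1 | 2,3,0 | 2,3,1 | 2,3,2 | 2,4,1 | 2,4,2 | 3,3,1 | 3,3,2 |
|---|---|---|---|---|---|---|---|---|---|
| $\lceil V\rceil$ | 458 | 677 | 491 | 594 | 697 | 517 | 520 | 568 | 673 |

All are below $720$. ■

**Lemma 8 (Permanent inequality).** Every configuration of order $r\geqslant4$ with $y\neq z$ satisfies $S\leqslant r!$.

*Proof:* We use induction on $r$. The argument for $r=4$ does not use the induction hypothesis. By Lemma 4, we may assume that no column is constant.

*Step 1: $y_a=z_a$ for some $a$.* Delete column $a$ and row $j$, and mark the quantities of the resulting configuration with a superscript $(j)$. Its two vectors are still distinct. Classifying placements by the row in column $a$ gives
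$$P(u)=\sum_{j:\,x_{ja}\neq u_a}P^{(j)}(u),\qquad\Delta_i=\sum_{j:\,x_{ja}\neq x_{ia}}\Delta_i^{(j)}.$$
Hence $S\leqslant\sum_jS_j$, where
$$S_j=P^{(j)}(y)+P^{(j)}(z)+\sum_{i:\,x_{ia}\neq x_{ja}}|\Delta_i^{(j)}|\leqslant S^{(j)}.$$
For $r\geqslant5$, induction finishes this step.

Let $r=4$ and suppose that $S_l>6$ for some $l$. By Lemma 5, configuration $(l)$ has the form (5) and all three of its rows appear in $S_l$. So column $a$ isolates row $l$. For $j\neq l$, only row $l$ appears in $S_j$, and Lemma 5 gives $S_j\leqslant6$.

Now take for $j$ the row $000$ of (5). Configuration $(j)$ contains the rows $110$ and $001$, so $P^{(j)}(y)=0$ and $P^{(j)}(z)\leqslant2$. Row $l$ differs from these two rows on complementary sets of columns, of sizes $t$ and $3-t$, say. Thus $|\Delta_l^{(j)}|\leqslant t(3-t)\leqslant2$. Altogether, $S\leqslant8+4+6+6=24$.

From now on, by symmetry, the configuration is reduced.

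*Step 2: two columns isolate the same row.* Say that columns 1 and 2 isolate row 1. For $i\geqslant2$, a placement in $E_i$ fills these columns with rows 1 and $i$. Hence $E_2,\dots,E_r$ are pairwise disjoint, and for these rows $P_{i1}=P_{i2}$ and $P_{ia}=0$ for $a\geqslant3$. If $M$ is $B$ without row 1 and the first two columns, Lemma 3 gives
$$\sum_{i\geqslant2}|E_i|=2W(M)\leqslant(r-1)!.$$

If the two columns are complementary, then $\Delta_i=0$ for $i\geqslant2$, and Lemma 6(ii) applies with $R=\{1\}$. Otherwise assume $x_{11}=x_{12}=1$, so that $E(y)$ is empty. If $E_1$ meets no other $E_i$, Lemma 6(ii) applies to all rows.

If $E_1$ meets $E_i$, then rows 1 and $i$ differ only in the first two columns. Consider the $2(r-2)(r-2)!$ placements that put row 1 in one of these columns and row $i$ in neither. They lie outside $E(z)\cup E_1$. Lemma 6(ii) with $R=\{1\}$ yields
$$S\leqslant r!-2(r-2)(r-2)!+(r-1)!\leqslant r!.$$

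From now on, no row is isolated twice.

*Step 3: $r=4$.* Let $s$ be the number of isolating columns, and call the other columns *balanced*. Put $D=\sum_i|\Delta_i|$. Brégman's inequality gives $P(y)+P(z)\leqslant\beta_2^{4-s}(\beta_3^s+1)$. By integrality, this sum is at most 8 for $s\leqslant2$ and at most 11 for $s\geqslant3$. It therefore suffices to have $D\leqslant16$ or $D\leqslant13$, respectively.

We use Table 1 and the following cancellation rule. If columns $a,b$ differ in two rows and $P_{ia},P_{ib}\geqslant c$ for all $i$, then the bound (4) can be lowered by $4c$. Savings from disjoint pairs of columns add up. Two columns with different cuts differ in exactly two rows if both are balanced or both are isolating.

Let $s=0$. If all cuts coincide, then $D=0$. If exactly three coincide, then $D=8$ unless those three columns are equal, in which case $D=24$ and $P(y)=P(z)=0$. In the remaining cases all $P_{ia}$ equal 2, and the columns form two pairs with different cuts. So $D\leqslant32-16$.

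Let $s=1$. Assume that row 1 is isolated and has entry 0 in the isolating column. Let $e_2,e_3,e_4$ be the signs $1-2x_{1a}$ in the balanced columns.

- If their cuts coincide, (4) gives $D\leqslant12$.
- If their cuts are $12,12,13$, put $t=e_2+e_3$. Then $D=|2+3t+2e_4|+|2-t+2e_4|+2|2+t|$.
- If their cuts are $12,13,14$, put $t=e_2+e_3+e_4$. Then $D=|2+3t|+\sum_{i=2}^4|2+t-2e_i|$.

The last two expressions are at most 16 unless $e_2=e_3=e_4=1$, when both equal 20. In that case $x_1=y$, so $P(y)=0$, and $P(z)\leqslant\beta_2^3<3$.

Let $s=2$. If the balanced cuts coincide, (4) gives $D\leqslant16$. Otherwise it gives 20, and the cancellation rule for the two isolating columns saves 4.

Let $s\geqslant3$. Then (4) gives 16. Choose two isolated rows, on the same side of the balanced cut if there is one. Deleting either of their isolating columns leaves the counts $1,1,1,1$. Hence $D\leqslant12$.

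*Step 4: $r\geqslant5$ and a column $a$ isolates a row.* Assume that it is row 1 and that $x_{1a}=1$. Let the superscript $(1)$ refer to deleting this row and column, and put $T=\sum_{b\neq a}P_{1b}$. Then
$$P(y)=P^{(1)}(y),\qquad|\Delta_1|\leqslant P_{1a}+T,\qquad\Delta_i=P_{ia}+\Delta_i^{(1)}\quad(i\geqslant2).$$
By induction,
$$S\leqslant(r-1)!+W(B_{-a})+P(z)+T.\tag{7}$$

Both $P(z)$ and $T$ are permanents with column sum $r-1$ in column $a$. In a column $b\neq a$, let $c$ rows differ from row 1, so that $1\leqslant c\leqslant r-2$. The column sum for $T$ is $c+1$, and that for $P(z)$ is $c$ or $r-c$. Both sums are at most $r-1$, and they are not both equal to $r-1$. Applying (2) to these $r-1$ columns,
$$P(z)+T\leqslant\beta_{r-1}\bigl(\beta_{r-1}^{r-1}+\beta_{r-2}^{r-1}\bigr)=r!\,\theta_r(1+\theta_{r-1}).\tag{8}$$
For $r\geqslant6$, (7), (8) and Lemma 3 give $S/r!\leqslant\frac16+\frac15+0.435\cdot1.443<1$.

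For $r=5$, the right-hand side of (8) is below 78. Unless $B_{-a}$ is a star, Lemma 3 gives $S\leqslant24+19+77=120$. If it is a star, then $P(z)\leqslant\beta_4\beta_3^4<25$. When its center is row 1, $T$ is the number of derangements of five elements, namely 44. Otherwise $T\leqslant\beta_4^2\beta_3^3<30$. Thus $S\leqslant24+21+24+44<120$.

*Step 5: $r\geqslant5$ and no column isolates a row.* Lemma 7 covers $r\geqslant6$. For $r=5$, (2) gives $P(y)+P(z)\leqslant\beta_2^5+\beta_3^5<26$. If at most one $B_{-a}$ is a star, (4) and Table 2 yield $S\leqslant25+21+4\cdot18=118$.

Otherwise the cuts are $12,12,13,14,15$ up to relabeling. The bound (4) is then 96, and all $P_{ia}$ are positive. The five rows are distinct, so some row contains both a 0 and a 1. Cancellation in that row saves at least 2, and $S\leqslant25+94<120$. ■

### 4.4 Sensitivity of Moments and Eigenvalues

**Proposition 9 (Central cross moments).** Let $I$ have length $r\geqslant2$, and let $k\geqslant r+1$. Then $\mathrm{GS}(h_I)=\Lambda_I/k$.

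*Proof:* Start from the all-zero cluster and replace one record by $\Lambda$. The nonzero products in (1) are those in which this record is $i_0$. So $h_I$ changes from 0 to $\Lambda_I/k$, which proves the lower bound.

For the upper bound, rescale the attributes to $[0,1]$. Treat repeated attributes as separate columns, which only enlarges the set of neighbors. By (1), $h_I(\mathcal C)$ is the average of $h_I$ over the subclusters of size $r+1$, and a fraction $(r+1)/k$ of these contain the changed record. It therefore suffices to consider $k=r+1$.

The difference $h_I(\mathcal C')-h_I(\mathcal C)$ is affine in each single entry, so its absolute value is maximized on binary data. We must show that (3) has absolute value at most $r!$ when $y\neq z$.

For $r\geqslant4$, this is Lemma 8. For $r=3$, it follows from Lemma 5 except in case (5). The symmetries preserve the absolute value of (3). In case (5), $\chi(x_2)=-\chi(x_3)$, so the terms of these two rows cancel and the absolute value is at most 4.

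For $r=2$, the claim is [13, Proposition 6]. Directly, if $\nu$ is the mean of the unchanged records, the part of $k\,h_I$ that depends on $z$ is $(z_1-\nu_1)(z_2-\nu_2)$. Its absolute values at the four binary points sum to 1. ■

The next result shows that the threshold $k\geqslant r+1$ cannot be lowered.

**Proposition 10 (Smaller clusters).** Let $I$ have length $r\geqslant3$. For $k<r$, the moment $\mu_I$ has no unbiased estimator. For $k=r$,
$$\mathrm{GS}(h_I)\geqslant\frac{r+1}{r-1}\cdot\frac{\Lambda_I}{k}.$$

*Proof:* Let a record equal $\Lambda$ with probability $p$ and $\mathbf 0$ otherwise. Then
$$\frac{\mu_I}{\Lambda_I}=p(1-p)^r+(1-p)(-p)^r=\sum_{j=1}^{r-1}(-1)^{j-1}p^j(1-p)^{r-j}.\tag{9}$$
The last equality follows on multiplying the sum by $p+(1-p)$. This polynomial has degree $r$, with leading coefficient $(-1)^{r-1}(r-1)$. The expectation of any statistic of $k$ records has degree at most $k$, which proves the first claim.

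For $k=r$, unbiasedness and (9) force $h_I=(-1)^{j-1}\Lambda_I/\binom rj$ on the cluster with $j$ records equal to $\Lambda$ and the others zero, for $1\leqslant j\leqslant r-1$. Compare $j=1$ with $j=2$. ■

For instance, the clusters $(0,0,1)$ and $(0,1,1)$ have unbiased third central moments $1/3$ and $-1/3$. Their difference is twice the value given for $k=3$ by [13, Proposition 8].

**Corollary 11 (Population moments).** Let $I$ have length $r\geqslant2$. For distributions $F,F'$ on $\prod_j[0,\Lambda_j]$,
$$|\mu_I(F)-\mu_I(F')|\leqslant\Lambda_I\sup_A|F(A)-F'(A)|,$$
and the constant is best possible. In particular, the central cross moment of the empirical distribution has sensitivity at most $\Lambda_I/k$ for every $k\geqslant1$.

*Proof:* Let $\delta$ denote the supremum. Draw $r+1$ independent pairs from a coupling of $F$ and $F'$ that disagrees with probability $\delta$. The two clusters differ in $(r+1)\delta$ records on average, and each replacement changes $h_I$ by at most $\Lambda_I/(r+1)$. Taking expectations proves the inequality. For sharpness, compare (9) with the point mass at $\mathbf 0$ and let $p\to0$. ■

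We turn to eigenvalues. For a tuple $J$ of length $q\geqslant0$, let $H_J$ be the symmetric $d\times d$ matrix with entries $h_{(J,a,b)}$. Thus $H_\emptyset$ is the covariance matrix, and $q=1$ gives the coskewness slices of [13]. Let $\lambda(H_J)$ list the eigenvalues in nonincreasing order.

**Proposition 12 (Eigenvalues).** For $k\geqslant q+3$,
$$\frac{\Lambda_J\,\Lambda^{\mathrm T}\Lambda}{k}\leqslant\mathrm{GS}\bigl(\lambda(H_J)\bigr)\leqslant\min\{4,\sqrt d\}\,\frac{\Lambda_J\,\Lambda^{\mathrm T}\Lambda}{k}.$$

*Proof:* Replacing one record of the all-zero cluster by $\Lambda$ changes $H_J$ from 0 to $\Lambda_J\Lambda\Lambda^{\mathrm T}/k$. This gives the lower bound.

For symmetric matrices, Lidskii's theorem [2, §III.4] gives $\|\lambda(A')-\lambda(A)\|_1\leqslant\|A'-A\|_*$. The bound with $\sqrt d$ follows from $\|\cdot\|_*\leqslant\sqrt d\,\|\cdot\|_{\mathrm F}$ and Proposition 9.

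For the bound with 4, we first note that every configuration of order $q$ has $S\leqslant2\,q!$. This is immediate if $y=z$ or $q\leqslant1$, and follows from Lemmas 5 and 8 if $q\geqslant3$. Let $q=2$ and $y\neq z$. With a constant column, $\sum_i|\Delta_i|\leqslant2$ and $P(y)+P(z)\leqslant2$. Otherwise we may take the rows to be $00$ and $11$. Then $S=2|\eta_1+\eta_2|+P(y)+P(z)\leqslant4$, because $P(00)=P(11)=0$.

Put $r=q+2$. As in Proposition 9, averaging reduces the claim to $k=r+1$. By (1), $k!\,H_J$ is the sum, over all orderings of the records, of
$$\Bigl[\prod_{a=1}^q\bigl(x_{i_0J_a}-x_{i_aJ_a}\bigr)\Bigr]\,(x_{i_0}-x_{i_{q+1}})(x_{i_0}-x_{i_{q+2}})^{\mathrm T}.$$
Treat the $q$ columns in the bracket as variables separate from the vectors that follow it. After factoring out $\Lambda_J$, convexity of the norm lets us take these columns to be binary.

There are $2\,r!$ orderings with the changed record in one of the last two positions. Each of their terms changes by a matrix of rank at most one and nuclear norm at most $\Lambda^{\mathrm T}\Lambda$.

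Group the other orderings by their last two records, which gives $r(r-1)$ groups. By the computation in Lemma 2, the change within a group is
$$\chi(z)P(z)R_z-\chi(y)P(y)R_y+\sum_i\chi(x_i)\Delta_iR_i.$$
Here the coefficients come from a configuration of order $q$, and each $R$ is an outer product of nuclear norm at most $\Lambda^{\mathrm T}\Lambda$. These groups contribute at most $r(r-1)\cdot2\,q!\,\Lambda^{\mathrm T}\Lambda=2\,r!\,\Lambda^{\mathrm T}\Lambda$. Add the two contributions and divide by $k!$. ■

### 4.5 Anonymization

Let $\mathcal I_m$ be the set of nondecreasing attribute tuples of lengths $1,\dots,m+1$. Coefficient-based $m$-microaggregation is the query $f_{m,c}=(h_I)_{I\in\mathcal I_m}$.

Let $\mathcal J_m$ be the set of nondecreasing tuples of lengths $0,\dots,m-1$. Let $f_{m,\lambda}$ return the sample mean and $\lambda(H_J)$ for all $J\in\mathcal J_m$.

**Theorem 13 ($m$-Cross-moment microaggregation).** Let $m\geqslant1$, and consider clusters of $k$ records in $\prod_j[0,\Lambda_j]$.

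(i) If $k\geqslant m+2$, then for every $1\leqslant p\leqslant\infty$,
$$\mathrm{GS}_p(f_{m,c})=\frac1k\bigl\|(\Lambda_I)_{I\in\mathcal I_m}\bigr\|_p.$$
In particular,
$$\mathrm{GS}(f_{m,c})=\frac1k\sum_{r=1}^{m+1}\ \sum_{I_1\leqslant\dots\leqslant I_r}\Lambda_{I_1}\cdots\Lambda_{I_r}.$$

(ii) If $k\geqslant m+2$ and $L=\Lambda^{\mathrm T}\Lambda\sum_{J\in\mathcal J_m}\Lambda_J$, then
$$\frac{\mathbf 1^{\mathrm T}\Lambda+L}{k}\leqslant\mathrm{GS}(f_{m,\lambda})\leqslant\frac{\mathbf 1^{\mathrm T}\Lambda+\min\{4,\sqrt d\}\,L}{k}.$$

(iii) If $m\geqslant2$ and $k=m+1$, then $\mathrm{GS}(f_{m,c})$ exceeds the expression in (i) for $d=1$ and all sufficiently large $\Lambda_1$.

*Proof:* The mean of attribute $j$ has sensitivity $\Lambda_j/k$. The upper bounds in (i) and (ii) therefore follow from Propositions 9 and 12. Replacing one record of the all-zero cluster by $\Lambda$ attains all the lower bounds simultaneously.

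For (iii), Proposition 10 gives $k\,\mathrm{GS}(f_{m,c})\geqslant\frac{m+2}{m}\Lambda_1^{m+1}$. This exceeds $\sum_{r=1}^{m+1}\Lambda_1^r$ for large $\Lambda_1$. ■

The coefficient-based Laplace method of [13] thus extends to every $m$. In a cluster of size $k\geqslant m+2$, one adds independent noise of scale $\sum_{I\in\mathcal I_m}\Lambda_I/(k\epsilon)$ to each coefficient. No smaller common scale makes this noisy vector $\epsilon$-DP, because its largest log-likelihood ratio between neighbors equals the L1-sensitivity divided by the scale.

This guarantee holds with cluster membership fixed. It covers the whole data set when the partition does not depend on the protected values. A partition computed from those values needs its own privacy analysis.

## 5 Conclusions

For bounded attributes, an unbiased central cross moment has the same sensitivity as the corresponding raw moment whenever the cluster size exceeds the order. From order three onward, this condition is also necessary. As a result, the sensitivity of coefficient-based $m$-microaggregation is known exactly for all $m$ and $k\geqslant m+2$, and that of the associated eigenvalues is known within a factor of 4. The exact sensitivity at the boundary $k=r$ for general $r$ and the best constant for eigenvalues remain open.
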